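\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{Sl}{Corollary}
\newtheorem{Statement}{Statement}

\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\Vol}{\mathop{\rm Vol}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf On the $1$-convexity of random points in~an~arbitrary $d$-dimensional convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $n$ independent uniform points be drawn from a convex body $K\subset\R^d$. We prove that the probability that all of them are vertices of their convex hull equals $\exp(-(n/n_K)^{a_K})+o(1)$ as $d\to\infty$, uniformly in $K$ and $n$. The parameters $n_K$ and $a_K$ are expressed through the floating bodies of $K$, and we estimate both from above and below. Combined with a sharp entropy bound from a recent preprint, our estimate shows that $1.196^d$ points are in convex position with probability tending to $1$ in every convex body. For the simplex this fails with $1.225^d$ points.
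\end{abstract}

\section{Introduction}

A finite subset of $\R^d$ is \emph{$1$-convex} \cite{BF} if none of its points lies in the convex hull of the others. Let $X_1,\ldots,X_n$ be independent points, uniformly distributed in a convex body $K\subset\R^d$. Put $P_n=\conv(X_1,\ldots,X_n)$, and let $A_n$ be the event that $\{X_1,\ldots,X_n\}$ is $1$-convex. The problem is affinely invariant, so we assume that $\Vol(K)=1$ and that the barycenter of $K$ is $0$.

For the ball $B_d$, B\'ar\'any and F\"uredi \cite{BF} proved that $P(A_n)\to1$ if $n=2^{d/2}d^{-\varepsilon}$ and $P(A_n)\to0$ if $n=2^{d/2}d^{3/4+\varepsilon}$. Motivated by stochastic separation theorems (see \cite{GT,GGT}), Sidorov \cite{S} showed that in the spherical layer $B_d\setminus rB_d$ one has $P(A_n)>1-\alpha$ whenever
\begin{equation}\label{sid}
n<\sqrt{\alpha2^d(1-r^d)}.
\end{equation}
His proof rests on Elekes's bound \cite{El} for the volume of an arbitrary polytope with $n$ vertices in the ball. No such bound holds in a general body, since a simplex is filled by $d+1$ points.

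For a general body, the estimate of Brazitikos, Giannopoulos and Pafis \cite{BGP} and the solution of the slicing problem \cite{KL} give $P(A_n)\to1$ for $n\le c^d$, with an unspecified $c>1$. Random polytopes have been compared with floating bodies since \cite{BL}, where the dimension is fixed. In growing dimension, the number of points needed to capture a given point is determined in \cite{HLO,Pa} up to a power of $d$. Here we find the limit law of $P(A_n)$ for all convex bodies at once, and an explicit value of $c$.

\section{Main result}

Throughout, $d\to\infty$. Terms $o(1)$ are uniform in $K$ and in all variables that are not declared fixed. The positive constants $c,C$ depend only on the fixed variables.

The \emph{depth} $q(x)$ is the least volume of the part of $K$ in a closed half-space containing $x$. The floating bodies of $K$ and their volumes are
$$
D_t=\{x:\ q(x)\ge e^{-t}\},\qquad F(t)=\Vol(D_t).
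$$
Define the real numbers $n_K$, $t_K$, $a_K$ by
$$
t_K=\log\frac{en_K}{d},\qquad n_KF(t_K)=1,\qquad a_K=1+\log\frac{F(t_K+1)}{F(t_K)}.
$$
The function $F$ is continuous and increasing on $(1,\infty)$. By Theorem \ref{T2} below, for large $d$ these equations have exactly one solution, and $t_K>1$.

\begin{Th}\label{T1}
Uniformly over all convex bodies $K\subset\R^d$ and all $n$,
$$
P(A_n)=\exp\left(-(n/n_K)^{a_K}\right)+o(1).
$$
If $R$ is fixed and $n\le Rn_K$, then the number of points $X_i$ that are not vertices of $P_n$ is within $o(1)$, in total variation, of a Poisson variable with mean $(n/n_K)^{a_K}$.
\end{Th}

Let $\beta$ be the least constant such that, in every dimension $m$, every log-concave probability density $f$ satisfies
\begin{equation}\label{beta}
2\pi e\,(\det\Cov f)^{1/m}\le\beta\,e^{2h(f)/m},\qquad h(f)=-\int f\log f.
\end{equation}
The slicing theorem of Klartag and Lehec \cite{KL} gives $\beta<\infty$, and this is all that our three theorems require. The preprint \cite{OA} proves the sharp bound $h(f)\ge m+\frac12\log\det\Cov f$, that is, $\beta=2\pi/e$.

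\begin{Th}\label{T2}
Uniformly over all convex bodies $K\subset\R^d$ and all $t\ge1$,
$$
F(t)^{2/(d+1)}\le(\beta+o(1))\left(1-e^{-2t/(d+1)}\right).
$$
\end{Th}

\begin{Th}\label{T3}
Uniformly over all convex bodies $K\subset\R^d$,
$$
\left(1+\beta^{-1}-o(1)\right)^{d/2}\le n_K\le(1+o(1))\left(2\pi/e^2\right)^{1/4}d^{3/4}2^{d/2},
$$
$$
n_K^{1/d}-o(1)\le a_K\le1+\beta+o(1).
$$
\end{Th}

For $\beta=2\pi/e$ the base of the lower bound is $\sqrt{1+e/(2\pi)}=1.1969\ldots$, while for the simplex $n_K^{1/d}\to1.2246\ldots$ (Section \ref{comp}). We do not close this gap. In particular, we do not prove that the simplex has the smallest threshold.

\medskip
We use the following known facts on log-concave measures; see \cite{BGVV} and, for convergence, \cite{AKM,CS}. \emph{Isotropic} means centered with identity covariance. The Cram\'er transform of a probability measure $\nu$ is
$$
I_\nu(z)=\sup_w\Big(\ip wz-\log\int e^{\ip wx}d\nu(x)\Big).
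$$
It is at most minus the logarithm of the depth of $z$ with respect to $\nu$.

\begin{itemize}
\item[(a)] A half-space containing the barycenter has measure at least $1/e$. The moments of a linear functional are equivalent up to constants depending only on their orders. A density on $\R^m$ is at most $e^m$ times its value at the barycenter.
\item[(b)] Isotropic densities on $\R$ and $\R^2$ satisfy $c\mathbf 1_{|x|\le c}\le f(x)\le Ce^{-c|x|}$. Every sequence of them has a subsequence converging to such a density, locally uniformly off the boundary of its support. For isotropic $\nu$ in any dimension, $I_\nu(z)\ge c\min(|z|,|z|^2)$, and $I_\nu(z)\le2$ for $|z|\le c$.
\item[(c)] If log-concave functions $g_k$ on $\R^m$ converge almost everywhere to $g$ and $0<\int g<\infty$, then $\int g_k\to\int g$.
\item[(d)] (Klartag \cite{K23}.) An isotropic measure in dimension at most $d$ satisfies $\Var\varphi\le\psi^2\E|\nabla\varphi|^2$ with $\psi=C\sqrt{\log d}$. This inequality passes to products and implies $P(|\varphi-\E\varphi|>s)\le Ce^{-cs/\psi}$ for $1$-Lipschitz $\varphi$.
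\end{itemize}

\section{Tilted measures and floating bodies}

We use exponential tilts, as in \cite{K06,BE}. Let $\mu$ be the uniform measure on $K$, $I=I_\mu$, and $\Lambda(\theta)=\log\int_Ke^{\ip\theta x}dx$. The map $\theta\mapsto x=\nabla\Lambda(\theta)$ is a diffeomorphism of $\R^d$ onto the interior of $K$. The measure $\nu_x=e^{\ip\theta\cdot-\Lambda(\theta)}\mu$ has barycenter $x$, covariance $\Sigma=\nabla^2\Lambda(\theta)$ and entropy $-I(x)$. Moreover, $\nabla I(x)=\theta$, $\nabla^2I(x)=\Sigma^{-1}$, and
\begin{equation}\label{breg}
I_{\nu_x}(z)=I(z)-I(x)-\ip\theta{z-x}.
\end{equation}
For $X$ with law $\nu_x$ put
$$
T=\ip\theta{X-x},\qquad \sigma^2=\sigma(x)^2=\E T^2=\ip{\Sigma\theta}\theta .
$$

Every hyperplane that meets the interior of $K$ and misses $0$ has the form $H_x=\{z:\ip\theta{z-x}=0\}$. The part of $K$ that it cuts off from $0$ has volume
$$
V(H_x)=e^{-I(x)}\E[e^{-T};\,T\ge0].
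$$
By (a), $T\le d$, so $\sigma\le Cd$. By (b) the last expectation is at least $c/(1+\sigma)$. Since $I\ge I(x)$ on $H_x$, we obtain
\begin{equation}\label{depth}
V(H_x)\le e^{-I(x)},\qquad cd^{-1}e^{-I(x)}\le q(x)\le e^{-I(x)}
\end{equation}
(a sharper form is in \cite{Pa}). Thus $G(\ell)=\Vol\{I\le\ell\}$ satisfies
\begin{equation}\label{FG}
F(t)\le G(t)\le F(t+\log(Cd)).
\end{equation}

For $y\in K$, the law of $(1-\varepsilon)X+\varepsilon y$ has relative entropy $I(x)-d\log(1-\varepsilon)$ with respect to $\mu$. This bounds the value of $I$ at its barycenter. Hence $\{I\le\ell-d\log(1-\varepsilon)\}$ contains $(1-\varepsilon)\{I\le\ell\}+\varepsilon K$, and the Brunn--Minkowski inequality gives
\begin{equation}\label{low}
G'/G\ge G^{-1/d}-1.
\end{equation}

\begin{Statement}\label{S1}
Fix $C_0$. If $I_{\nu_x}(z)\le C_0$, then $\sigma(z)\le C(1+\sigma(x))$.
\end{Statement}

\textsc{Proof.} Let $w=\nabla I(z)-\theta$. Write $\Var_b$ for the variance under the tilt with parameter $\theta+bw$, and put $\omega(b)^2=\Var_b\ip wX$. The derivative of a variance in $b$ is a third moment, so (a) gives
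$$
\Big|\frac{d}{db}\log\Var_b\ip vX\Big|\le C\omega(b)\qquad(v\ne0).
$$
In particular $1/\omega$ is $C$-Lipschitz. Therefore, for every $b_0\in[0,1]$,
$$
C_0\ge I_{\nu_x}(z)=\int_0^1b\,\omega(b)^2db\ge\int_0^{1/4}\frac{s\,ds}{(1/\omega(b_0)+Cs)^2}.
$$
So $\omega\le C$ on $[0,1]$. Taking $v=\theta$, we get $\sigma(z)\le(\Var_1\ip\theta X)^{1/2}+\omega(1)\le C\sigma(x)+C$. \eop

As $\theta$ moves out along a ray, $\ell=I(x)$ increases from $0$ to $\infty$. Let $\Phi_h$ move $x$ along the image of this ray so that $\ell$ changes by $h$. This map is injective; denote its Jacobian by $J_h$.

\begin{Statement}\label{S2}
\begin{enumerate}
\item[\rm1.] $\sigma(x)^2\ge c\min(I(x),1)$.
\item[\rm2.] For large $d$, $\Vol\{\sigma\le d^{0.4},\ I\le\ell\}\le\exp(-d^{0.2}/8)\,G(\ell+1)$.
\item[\rm3.] If $h$ is fixed and $\sigma(x)\ge d^{0.4}$, then
$$
J_h(x)J_{-h}(x)=1+o(1),\quad\ip\theta{\Phi_hx-x}=h+o(1),\quad I_{\nu_x}(\Phi_hx)=o(1).
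$$
\end{enumerate}
\end{Statement}

\textsc{Proof.} Write $\theta=e^\tau v$ with $|v|=1$, and let a dot denote $d/d\tau$. Then $\dot\ell=\sigma^2$, and the $\tau$-derivative of $\sigma^2$ is $2\sigma^2+\E T^3$. Hence
\begin{equation}\label{sig}
d\sigma^2/d\ell=2+O(\sigma).
\end{equation}
Since $\sigma=0$ at $\ell=0$, part 1 follows.

Put $g=\log\det\Sigma$ and $Y=\Sigma^{-1/2}(X-x)$. Differentiation gives
$$
\dot g=\Cov(|Y|^2,T),\qquad\ddot g=\dot g+\Cov(|Y|^2,T^2)-2\sigma^2-\|\E[TYY^{\top}]\|_{HS}^2.
$$
By (d), $\Var\ip{MY}Y\le4\psi^2\|M\|_{HS}^2$ for symmetric $M$. So $|\dot g|\le2\psi\sqrt d\,\sigma$, and $|\ddot g|\le C\psi\sqrt d\,\sigma^2$ when $\sigma\ge1$. The volume element is $dx=w\,d\ell\,dv$, where $w=|\theta|^d\det\Sigma/\sigma^2$. Thus $J_h=w(\ell+h)/w(\ell)$, and
\begin{equation}\label{w}
\frac{d\log w}{d\ell}=\frac{d+\dot g}{\sigma^2}-\frac{2+O(\sigma)}{\sigma^2}.
\end{equation}

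If $\sigma(x)\le d^{0.4}$, then by (\ref{sig}) we have $\sigma\le2d^{0.4}$ while $\ell$ grows by $1$. On this interval (\ref{w}) is at least $d/(2\sigma^2)\ge d^{0.2}/8$. So $J_1\ge\exp(d^{0.2}/8)$, which proves part 2.

If $\sigma(x)\ge d^{0.4}$, then by (\ref{sig}) we have $\ell>|h|$, and $\sigma\ge d^{0.4}/2$ on $[\ell-|h|,\ell+|h|]$. There the second term of (\ref{w}) is $o(1)$. The $\ell$-derivative of the first term is
$$
O\big(\psi\sqrt d\,\sigma^{-2}+d\sigma^{-3}\big)=o(1).
$$
Hence $J_hJ_{-h}=1+o(1)$. Along this motion $\tau$ changes by $o(1)$, so $\ip\theta{dx}=(1+o(1))d\ell$ for the initial $\theta$. Together with (\ref{breg}) this gives the last two claims. \eop

\textsc{Proof of Theorem \ref{T2}.} The Gauss curvature of the surface $\{I=\ell\}$ is $\sigma^2/(|\theta|^{d+1}\det\Sigma)$. Let $\gamma_d=\Vol(B_d)$. The affine isoperimetric inequality \cite{Sch} for the body $\{I\le\ell\}$ reads
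$$
\int_{I=\ell}\Big(\frac{\sigma^2}{\det\Sigma}\Big)^{1/(d+1)}\frac{dS}{|\theta|}\le d\,\gamma_d^{2/(d+1)}G(\ell)^{(d-1)/(d+1)}.
$$
Here $\int dS/|\theta|=G'(\ell)$. Applied to $\nu_x$, inequality (\ref{beta}) gives $\det\Sigma\le(\beta/2\pi e)^de^{-2\ell}$. Using Statement \ref{S2}.1 and $d\gamma_d^{2/(d+1)}\to2\pi e$, we find
\begin{equation}\label{up}
G'(\ell)/G(\ell)\le(\beta+o(1))\big(e^\ell G(\ell)\big)^{-2/(d+1)}\min(\ell,1)^{-1/(d+1)}.
\end{equation}
Multiply by $\frac2{d+1}G^{2/(d+1)}$, integrate over $[0,t]$, and use $F\le G$. \eop

Putting $t=t_K$ in Theorem \ref{T2} gives $n_K^{-2/(d+1)}\le(\beta+o(1))(1-n_K^{-2/(d+1)})$. This is the lower bound for $n_K$ in Theorem \ref{T3}. In particular $t_K\ge cd$.

Let $\varkappa$ be the cone measure on $\partial K$, so that the set $\{su:\ u\in U,\ 0\le s\le\rho_u\}$ has volume $\int_U\rho_u^d\,d\varkappa$. For $t>1$ let $m_u(t)=\max\{s^d:\ s\ge0,\ su\in D_t\}$; then $F(t)=\int m_u(t)d\varkappa$. The depth is log-concave, being an infimum of log-concave functions, and $q(0)\ge1/e$. Hence $\log F$ is concave, and $D_{t+h}\subset\frac{t+h-1}{t-1}D_t$ for $h\ge0$. So
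\begin{equation}\label{lip}
m_u(t)\le m_u(t+h)\le e^{Ch}m_u(t)\qquad(t\ge t_K/2,\ h\ge0),
\end{equation}
and $F$ satisfies the same inequalities.

\begin{Statement}\label{S3}
Let $\ell=t_K+2\log d$. Suppose that the points $z_u=\rho_uu$, $u\in U$, depend measurably on $u$ and satisfy $I(z_u)\le\ell$ and $\sigma(z_u)\le d^{1/3}$. Then $\int_U\rho_u^d\,d\varkappa=o(1/n_K)$.
\end{Statement}

\textsc{Proof.} By (\ref{FG}) and (\ref{lip}), $G(\ell+1)\le d^C/n_K$. So (\ref{low}) gives $G'/G\ge c$ below $\ell+1$. Let $s=c_1d^{0.1}$ with a small constant $c_1$; then $G(\ell-s)=o(1/n_K)$. We may therefore assume $I(z_u)>\ell-s$ on $U$.

Put $y(z)=\ip{\nabla I(z)}z\ge I(z)$. By (\ref{breg}), $I_{\nu_z}(0)\le y(z)$. So (b) gives $\ip{\nabla^2I(z)z}z\le Cy(z)^2$ when $I(z)\ge1$. Along a ray $z=\rho u$ we thus have, for $I\ge1$,
$$
\frac{d\log\rho^d}{dI}=\frac dy,\qquad\frac{d\log y}{dI}=\frac{y+\ip{\nabla^2I(z)z}z}{y^2}\le C.
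$$

Suppose $y(z_u)\ge\exp(d^{0.1})$. Move towards $0$ until $I=\ell-s$. On the way $y\ge\exp(d^{0.1}/2)$, so $\rho^d$ decreases by a factor of at most $e$. Such $u$ contribute at most $eG(\ell-s)$.

Suppose $y(z_u)<\exp(d^{0.1})$. Consider the points $z'=(1-\eta)z_u$ with $0\le\eta\le1/y(z_u)$. They satisfy $I(z')\le I(z_u)$, and $I_{\nu_{z_u}}(z')\le1$ by (\ref{breg}). Statement \ref{S1} gives $\sigma(z')\le d^{0.4}$. These segments fill at least the fraction $\exp(-d^{0.1})$ of the corresponding cone. By Statement \ref{S2}.2, such $u$ contribute at most $\exp(d^{0.1}-d^{0.2}/8)G(\ell+1)=o(1/n_K)$. \eop

\section{The depth near a hyperplane}

Given $x\ne0$, choose affine coordinates in which $\nu=\nu_x$ is isotropic and $T$ is $\sigma$ times the first coordinate. Then $x$ is the origin and $H_x=\{z_1=0\}$. Let $\pi$ be the uniform measure on $K\cap H_x$, and let $\bar z$ be the orthogonal projection of $z$ onto $H_x$.

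\begin{Statement}\label{S4}
Fix $C_0$.
\begin{enumerate}
\item[\rm1.] If $z\in H_x$ and $I_\pi(z)\le C_0$, then $I_\nu(z)\le C$.
\item[\rm2.] If $I_\pi(\bar z)\le C_0$, $\sigma\to\infty$ and $z_1\to0$, then $q(z)=(1+o(1))V(H_x)\exp(-\sigma z_1-I_\pi(\bar z))$.
\item[\rm3.] The function $I_\pi$ is $C$-Lipschitz and at most $C$ on $\{z\in H_x:\ |z|\le c\}$.
\end{enumerate}
\end{Statement}

\textsc{Proof.} For a unit vector $v\perp e_1$, let $f$ be the density of the projection of $\nu$ onto the plane spanned by $e_1$ and $v$. Put
$$
\zeta=\ip zv,\qquad p=\int f(0,s)ds,\qquad Q(a)=\int f(0,s)e^{a(s-\zeta)}ds.
$$
The number $p\in[c,C]$ does not depend on $v$, and $pe^{-I_\pi(\bar z)}=\inf_v\inf_aQ(a)$. By (b), $\inf_aQ\ge c$ for small $|\zeta|$. Since $I_\pi$ is convex and nonnegative, part 3 follows.

The depth of $z$, with respect to $\mu$ or $\nu$, is the infimum over $v$ of the depth of its projection. So it suffices to consider an arbitrary sequence of planar data $f_k,\zeta_k,Q_k$ with $\inf Q_k\ge c$, and we may pass to subsequences. By (b), the $\zeta_k$ are bounded, and we may assume $f_k\to f$ and $\zeta_k\to\zeta$. Define $Q$ from these limits. The origin is interior to the support of $f$, so the line $z_1=0$ meets the boundary of the support in at most two points.

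By (c), $Q_k(a)\to Q(a)$ whenever $Q(a)<\infty$. Thus $\inf Q\ge c$. This forces $\zeta$ to be interior to the support of $f(0,\cdot)$, so $(0,\zeta)$ is interior to the support of $f$. The $f_k$ are therefore bounded below on a fixed disc around $(0,\zeta)$. So the depth of $(0,\zeta_k)$ with respect to $f_k$ stays away from $0$, which proves part 1. It also follows that $Q_k(a_k)\to\infty$ if $|a_k|\to\infty$. With Fatou's lemma this gives $\inf Q_k\to\inf Q$.

For part 2, recall that $\mu=e^{-I(x)-T}\nu$. After multiplication by $\sigma e^{I(x)+\sigma z_1}$, the planar depth of $z$ becomes the infimum of the integrals of
$$
g_k(h,s)=e^{-h}f_k(z_1+h/\sigma,s)
$$
over half-planes whose boundary contains $(0,\zeta_k)$. Almost everywhere, $g_k\to g=e^{-h}f(0,s)$. The integral of $g$ over $\{h+a(s-\zeta)\ge0\}$ is $Q(a)$. Its integral over every other half-plane whose boundary contains $(0,\zeta)$ is infinite. By Fatou's lemma and compactness of the set of directions, the lower limit of the infima is at least $\inf Q$. By (c), applied to $g_k\mathbf 1_{\{h+a(s-\zeta_k)\ge0\}}$, the upper limit is at most $\inf Q$. The case $a=0$, $z_1=0$ also gives $\sigma e^{I(x)}V(H_x)=p+o(1)$. Part 2 follows. \eop

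\begin{Statement}\label{S5}
For fixed $R$ and $|h|\le R$, we have $F(t_K+h)=(1+o(1))e^{(a_K-1)h}/n_K$.
\end{Statement}

\textsc{Proof.} We may assume $R\ge1$. Let $S=\{x\in D_{t_K}:\ \sigma(x)\ge d^{0.4}\}$. By Statement \ref{S2}.2, (\ref{FG}) and (\ref{lip}), $\Vol(S)=(1-o(1))F(t_K)$.

Let $x\in S$ and $z=\Phi_{\pm R}x$. By Statement \ref{S2}.3 and (b), in the coordinates above $|z|=o(1)$ and $\sigma z_1=\pm R+o(1)$. Parts 2 and 3 of Statement \ref{S4}, applied to $z$ and to $x$, give $q(z)=(1+o(1))e^{\mp R}q(x)$. So $\Phi_{\pm R}S\subset D_{t_K\pm R+o(1)}$. By (\ref{lip}) and the Cauchy--Schwarz inequality,
$$
(1+o(1))F(t_K+R)F(t_K-R)\ge\int_SJ_R\int_SJ_{-R}\ge\Big(\int_S\sqrt{J_RJ_{-R}}\Big)^2=(1-o(1))F(t_K)^2.
$$
Thus the concave function $\log F$ exceeds its chord over $[t_K-R,t_K+R]$ by $o(1)$ at the midpoint, and hence on the whole interval. The values at $t_K$ and $t_K+1$ determine the chord up to $o(1)$. \eop

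\section{The facets of the random polytope}

The next statement is the source of the factor $e$ in the definition of $t_K$. Its proof uses the approximate linearity of conditional expectations in random projections, a phenomenon found by Hall and Li \cite{HL}.

\begin{Statement}\label{S6}
Fix $\varepsilon>0$. Let $\pi$ be a log-concave probability measure with a density on $\R^m$, $m=d-1$. Let $(\xi_1,\ldots,\xi_d)$ have density proportional to $\Delta^2$ with respect to $\pi^{\otimes d}$, where $\Delta$ is the volume of their convex hull. Let $z$ be a uniform point of this hull. Then $P(|I_\pi(z)-1|>\varepsilon)=o(1)$.
\end{Statement}

\textsc{Proof.} We may assume that $\pi$ is isotropic. Let $\xi,\xi'$ be independent with law $\pi$, and put
$$
\varphi_a(z)=\E e^{ia\ip z\xi},\qquad v_a(z)=\E\,\xi e^{ia\ip z\xi}.
$$
Both functions are $|a|$-Lipschitz, the second by Bessel's inequality.

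\emph{Step 1.} Consider a sequence of pairs $(\pi,z)$ such that, for every rational $a$,
\begin{equation}\label{crit}
|z|^2\to2,\qquad\varphi_a(z)\to e^{-a^2},\qquad\limsup|v_a(z)|^2\le2a^2e^{-2a^2}.
\end{equation}
We claim that $I_\pi(z)\to1$. The log-concave variables $\eta=\ip z\xi$ converge in law to $N(0,2)$. By (b) and (c), $\E e^{b\eta}\to e^{b^2}$ for all real $b$. In particular $\liminf I_\pi(z)\ge2-1=1$.

The component of $v_a(z)$ along $z$ is $\E\eta e^{ia\eta}/|z|$, and its squared modulus tends to $2a^2e^{-2a^2}$. So the orthogonal component tends to $0$. Take any unit vectors $v\perp z$. Every weak limit point $(\eta_*,s_*)$ of $(\eta,\ip v\xi)$ then satisfies $\E s_*e^{ia\eta_*}=0$ for all $a$, that is, $\E[s_*\mid\eta_*]=0$. By uniform integrability, $\E\ip v\xi e^{b\eta}\to0$.

Consequently $y_b=\E\xi e^{b\eta}/\E e^{b\eta}$ satisfies $|y_b-bz|\to0$ and
$$
I_\pi(y_b)=b\ip z{y_b}-\log\E e^{b\eta}\to b^2.
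$$
For $b>1$ write $z=b^{-1}y_b+(1-b^{-1})y'$, where $|y'|\to0$. Convexity and (b) give $\limsup I_\pi(z)\le b+2(1-b^{-1})$. Letting $b\to1$ proves the claim.

By a diagonal argument, there are $\delta>0$ and finitely many $a$ such that $|I_\pi(z)-1|\le\varepsilon$ whenever the conditions (\ref{crit}) hold for these $a$ with error at most $\delta$.

\emph{Step 2.} Write $z=\sum\lambda_j\xi_j$, where $\lambda$ is uniform on the standard simplex and independent of the $\xi_j$. With probability $1-o(1)$ we have $d|\lambda|^2=2+o(1)$ and $\max\lambda_j\le d^{-0.9}$. Fix such a $\lambda$, and let the $\xi_j$ be independent for the moment. Then $\E|z|^2=2+o(1)$. Put $b=a^2|\lambda|^2/2$, so that $bm=a^2+o(1)$. For small $|w|$,
$$
\log\E e^{i\ip w\xi}=-\tfrac12|w|^2-\tfrac i6\E\ip w\xi^3+O(|w|^4).
$$
Hence, for a deterministic $y$ with $|y|\le2\sqrt d$,
$$
\E e^{ia\ip zy}=e^{-b|y|^2}+O(d^{-0.4}),\qquad{\rm Re}\,\E e^{ia\ip zy}=e^{-b|y|^2}+O(d^{-0.8}).
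$$
We use this with $y=\xi$ and $y=\xi-\xi'$. By (d), the event $|y|>2\sqrt d$ has probability $O(e^{-c\sqrt d/\psi})$. Since $\E\ip\xi{\xi'}^2=m$, we get
$$
\E\varphi_a(z)=e^{-a^2}+o(1),\qquad\E|v_a(z)|^2=\E\ip\xi{\xi'}e^{-b|\xi-\xi'|^2}+o(1).
$$
Put $U=|\xi-\xi'|^2-2m$. Then $\E\ip\xi{\xi'}=0$, $\E\ip\xi{\xi'}U=-2m$, and $\E U^4\le C\psi^4d^2$ by (d). Taylor's formula gives
$$
\E\ip\xi{\xi'}e^{-b|\xi-\xi'|^2}=2bm\,e^{-2bm}+O(b^2\psi^2d^{3/2})=2a^2e^{-2a^2}+o(1).
$$
The vector $z$ satisfies the inequality in (d) with $\psi|\lambda|$ in place of $\psi$. So $|z|$, $\varphi_a(z)$ and $|v_a(z)|$ concentrate around their means. The finitely many conditions of Step 1 therefore fail with probability at most $Ce^{-c\sqrt d/\psi}$.

\emph{Step 3.} It remains to restore the weight $\Delta^2$. The vectors $Y_j=(1,\xi_j)\in\R^d$ satisfy $\E Y_jY_j^\top={\rm Id}$. Up to a constant factor, $\Delta^2=\prod_j|\Pi_jY_j|^2$, where $\Pi_j$ projects onto the orthogonal complement of $Y_1,\ldots,Y_{j-1}$. For a fixed projection $\Pi$ of rank $k$ we have $\E|\Pi Y_j|^2=k$ and, by (d), $\Var|\Pi Y_j|^2\le4\psi^2k$. Thus
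$$
\E\Delta^4/(\E\Delta^2)^2\le\prod_{k=1}^d(1+4\psi^2/k)\le\exp(C\log^2d).
$$
By the Cauchy--Schwarz inequality, the weighted probability of failure is at most $C\exp(C\log^2d-c\sqrt d/\psi)=o(1)$. \eop

\begin{Statement}\label{S7}
Fix $R$. Let $n_K/R\le n\le Rn_K$ and $t=\log(en/d)$. Then the symmetric difference of $P_n$ and $D_t$ has expected volume $o(1/n)$.
\end{Statement}

\textsc{Proof.} Note that $n\ge e^{cd}$, and $F(t)\le C/n$ by (\ref{lip}). If $0$ is not interior to $P_n$, then some hyperplane through $0$ and $d-1$ of the points has all the other points on one side. By (a) this has probability at most $2n^{d-1}(1-1/e)^{n-d+1}=o(1/n)$. We discard this event.

For $u\in\partial K$, let $z_u=\rho_uu$ be the point where the ray through $u$ leaves $P_n$. Let $H$ be the hyperplane of the facet containing $z_u$, and put $V_u=V(H)$ and $W_u=nV_u/d$. We must estimate $\E\int|\rho_u^d-m_u(t)|d\varkappa$. Fix a small $\varepsilon>0$.

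\emph{Step 1: the cap.} We argue as Clarkson and Shor \cite{ClS}. Fix $u$. Let $\Gamma(B)$ be the probability that the ray meets $\conv(X_1,\ldots,X_d)$ and that the hyperplane of these points cuts off from $0$ a volume belonging to $B$. For $N>d$, the expected number of facets through which the ray leaves $P_N$ is
$$
\binom Nd\int(1-v)^{N-d}d\Gamma(v)\le1.
$$
Comparing $N$ with $n$, we obtain $\E(1-V_u)^{N-n}\le\binom nd/\binom Nd$. Take $N=\lceil n/b\rceil$ and apply Markov's inequality. Since $d^2/n\to0$,
$$
P(W_u\le b)\le C(be^{1-b})^d\quad(0<b<1),\qquad P(W_u\ge b)\le C(be^{1-b})^d\quad(1<b\le2).
$$
So for every fixed $k$ and large $d$,
\begin{equation}\label{cap}
\E\big[1+W_u^{-k};\ |\log W_u|>\varepsilon\big]\le e^{-cd}.
\end{equation}

\emph{Step 2: the position in the facet.} Call $u$ \emph{typical} if $|I_\pi(z_u)-1|\le\varepsilon$, where $\pi$ is uniform on $K\cap H$. By the Blaschke--Petkantschin formula \cite{SW}, the conditional law of $X_1,\ldots,X_d$ given their hyperplane $H$ has density proportional to $\Delta$ with respect to $\pi^{\otimes d}$. The probability $(1-V(H))^{n-d}$ that all other points lie on the side of $0$ depends only on $H$. The cone with apex $0$ over a part of the facet has volume equal to the area of this part times ${\rm dist}(0,H)/d$. This supplies a second factor $\Delta$. Hence Statement \ref{S6} applies for each $H$, and
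\begin{equation}\label{atyp}
\E\int_{\rm not\ typical}\rho_u^d\,d\varkappa\le o(1)\,\E\Vol(P_n)+o(1/n).
\end{equation}

\emph{Step 3: typical rays.} Let $u$ be typical, and write $H=H_x$. By Statement \ref{S4}.1, (\ref{breg}) and (\ref{depth}),
$$
I(z_u)\le I(x)+C\le-\log V_u+C,\qquad q(z_u)\ge cV_u/d.
$$
There are three cases.

If $|\log W_u|>\varepsilon$, we use the bound $\rho_u^d\le d^C(1+W_u^{-C})m_u(t)$, which follows from (\ref{lip}). By (\ref{cap}), these rays contribute $o(1/n)$ to $\E\int\rho_u^d\,d\varkappa$.

If $|\log W_u|\le\varepsilon$ and $\sigma(x)<d^{0.3}$, then $I(z_u)\le t_K+2\log d$. Also $\sigma(z_u)\le d^{1/3}$ by Statement \ref{S1}. By Statement \ref{S3}, these rays contribute $o(1/n)$ as well.

If $|\log W_u|\le\varepsilon$ and $\sigma(x)\ge d^{0.3}$, call the ray \emph{good}. For a good ray, Statement \ref{S4}.2 gives $|\log q(z_u)+t|\le3\varepsilon$. So by (\ref{lip})
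\begin{equation}\label{good}
|\rho_u^d-m_u(t)|\le C'\varepsilon\,m_u(t),
\end{equation}
where $C'$ does not depend on $\varepsilon$.

\emph{Step 4.} By (\ref{atyp}) and Step 3, $\E\Vol(P_n)\le C/n$, and the rays that are not good contribute $o(1/n)$ to $\E\int\rho_u^d\,d\varkappa$. They also contribute $o(1/n)$ to $\E\int m_u(t)d\varkappa$. Indeed, for $|\log W_u|>\varepsilon$ this follows from (\ref{cap}). For $|\log W_u|\le\varepsilon$ we have $q(z_u)\le V_u<e^{2-t}$, so $\rho_u^d\ge m_u(t-2)\ge cm_u(t)$.

With (\ref{good}), the expected symmetric difference is at most $C'\varepsilon F(t)+o(1/n)$. Since $\varepsilon$ is arbitrary, the claim follows. \eop

\textsc{Proof of Theorem \ref{T1}.} Let $n_K/R\le n\le Rn_K$ and $t=\log(e(n-1)/d)$. The point $X_i$ is not a vertex exactly when it lies in the hull of the other $n-1$ points. By Statement \ref{S7}, this event differs from $\{X_i\in D_t\}$ by an event of probability $o(1/n)$. So with probability $1-o(1)$ the number of non-vertices equals the number of points in $D_t$.

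The latter is binomial with success probability $F(t)=o(1)$. By Statement \ref{S5} its mean is $(n/n_K)^{a_K}+o(1)$. This proves both claims in the range considered. Finally, $P(A_n)$ is nonincreasing in $n$ and $a_K\ge1$. Letting $R\to\infty$ covers the remaining $n$. \eop

\section{Comparison of bodies}\label{comp}

We first compute the parameters in two cases. They show that the exponent $a_K$ does depend on the body.

\begin{Statement}\label{S8}
\begin{enumerate}
\item[\rm1.] For the ball, $n_K\sim(2\pi/e^2)^{1/4}d^{3/4}2^{d/2}$ and $a_K\to2$.
\item[\rm2.] Let $\Psi=\Gamma'/\Gamma$, and let $a_*=2.62\ldots$ be the root of $\log\Gamma(a)+a-1=a\Psi(a)$ in $(1,\infty)$. For the simplex, $a_K\to a_*$ and $n_K^{1/d}\to a_*e^{-\Psi(a_*)}=1.2246\ldots$
\end{enumerate}
\end{Statement}

\textsc{Proof.} 1. Let $\rho^2=1/2+O(d^{-1}\log d)$. A point at relative radius $\rho$ has depth $(1+o(1))(1-\rho^2)^{d/2}/\sqrt{2\pi d}$, and $\rho^d(1-\rho^2)^{d/2}\sim2^{-d}$. Hence $F(t)\sim e^t2^{-d}/\sqrt{2\pi d}$ for $t=\frac d2\log2+O(\log d)$, which gives the claim.

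2. Realize the simplex as $\{x\in\R_+^{d+1}:\ \sum x_i=d+1\}$, with normalized volume. A uniform point is proportional to a vector $Z$ of independent standard exponential variables. So $q(x)$ is the infimum of $P(\ip wZ\ge0)$ over $w\perp x$. The choice $w_i=1-1/x_i$ gives $q(x)\le\E e^{\ip wZ}=\prod x_i$. For any $w\perp x$, a change of variables gives
$$
P(\ip wZ\ge0)=\prod x_i\cdot\E\Big[e^{-\sum(x_i-1)Z_i};\ \sum w_ix_iZ_i\ge0\Big]\ge\frac14e^{-3|x-\mathbf 1|}\prod x_i.
$$
Here we used (a) and Chebyshev's inequality, both sums having mean zero.

Fix $a>1$ and put $\tau=\log a-\Psi(a)$. The mean of $\prod x_i^{a-1}$ over the simplex is $\exp(d\,M(a)+o(d))$, where $M(a)=\log\Gamma(a)-a\log a+a-1$. Under the Dirichlet law with density proportional to this product, $-\sum\log x_i=(\tau+o(1))d$ and $|x-\mathbf 1|=O(\sqrt d)$ with probability tending to $1$. Together with Markov's inequality for the upper bound, this yields
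$$
d^{-1}\log F(\tau d)\to v(\tau)=M(a)+(a-1)\tau,\qquad v'(\tau)=a-1.
$$
The increasing function $\tau+v(\tau)$ vanishes exactly at $a=a_*$, which determines the limit of $t_K/d$. Since $\log F$ is concave, its slope at $t_K$ tends to $a_*-1$. \eop

\textsc{Proof of Theorem \ref{T3}.} The lower bound for $n_K$ was obtained after the proof of Theorem \ref{T2}.

Let $n_B$ be the value of $n_K$ for the ball. By Groemer's theorem \cite{Gr}, ellipsoids minimize $\E\Vol(P_n)$ among bodies of volume $1$ (see \cite{Ell} for the corresponding question about $P(A_n)$). Suppose that $n_K\ge(1+\varepsilon)n_B$ with $\varepsilon>0$ fixed. By Statements \ref{S5}, \ref{S7} and \ref{S8}.1, $n\E\Vol(P_n)$ is $1+o(1)$ for $K$ at $n=\lfloor n_K\rfloor$. For the ball it is $(1+\varepsilon)^2+o(1)$ at $n=\lfloor(1+\varepsilon)n_B\rfloor$. This quantity increases with $n$, so for large $d$ we have a contradiction.

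Now let $|\ell-t_K|\le\sqrt d$. By (\ref{FG}) and (\ref{lip}),
$$
\log G(\ell)=\log F(\ell)+O(\log d)=-\log n_K+O(\sqrt d).
$$
So (\ref{low}) and (\ref{up}) give $n_K^{1/d}-1-o(1)\le G'/G\le\beta+o(1)$ on this interval. By concavity, $a_K-1$ lies between the mean slopes of $\log F$ on $[t_K,t_K+\sqrt d]$ and on $[t_K-\sqrt d,t_K]$. These differ by $o(1)$ from the mean slopes of $\log G$. \eop

\begin{Sl}
Assume the value $\beta=2\pi/e$ from \cite{OA}. Then $P(A_n)\to1$ uniformly over all convex bodies and all $n\le1.196^d$. Moreover, $1.19\le a_K\le3.32$ for large $d$. For the simplex, $P(A_n)\to0$ if $n\ge1.225^d$; this part does not depend on \cite{OA}.
\end{Sl}

\textsc{Proof.} Combine Theorems \ref{T1} and \ref{T3} with Statement \ref{S8}.2. \eop

The constant $2\pi/e$ in Theorem \ref{T2} could not be lowered, because for the simplex $e^{2v(\tau)}\sim(2\pi/e)\,2\tau$ as $\tau\to0$.

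Finally, we return to the bound (\ref{sid}).

\begin{Sl}
For fixed $0\le r<1/\sqrt2$ and independent uniform points in $B_d\setminus rB_d$, uniformly in $n$,
$$
P(A_n)=\exp\Big(-\frac{e\,n^2}{\sqrt{2\pi}\,d^{3/2}2^d}\Big)+o(1).
$$
So for such $r$ and fixed $0<\alpha<1$, the largest $n$ with $P(A_n)>1-\alpha$ exceeds the bound (\ref{sid}) by a factor of order $d^{3/4}$.
\end{Sl}

\textsc{Proof.} For $n\le Rn_B$, the samples from the layer and from the ball differ in total variation by at most $nr^d=o(1)$. Apply Theorem \ref{T1} and Statement \ref{S8}.1. Larger $n$ are covered by monotonicity. \eop

\begin{thebibliography}{99}
\small
\bibitem{AKM} S.~Artstein-Avidan, B.~Klartag, V.~Milman. The Santal\'o point of a function, and a functional form of the Santal\'o inequality. Mathematika 51 (2004), 33--48.
\bibitem{BF} I.~B\'ar\'any, Z.~F\"uredi. On the shape of the convex hull of random points. Probab. Theory Related Fields 77 (1988), 231--240.
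\bibitem{BL} I.~B\'ar\'any, D.\,G.~Larman. Convex bodies, economic cap coverings, random polytopes. Mathematika 35 (1988), 274--291.
\bibitem{BGP} S.~Brazitikos, A.~Giannopoulos, M.~Pafis. Half-space depth of log-concave probability measures. arXiv:2201.11992.
\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, B.-H.~Vritsiou. Geometry of Isotropic Convex Bodies. AMS, 2014.
\bibitem{BE} S.~Bubeck, R.~Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. 44 (2019), 264--276.
\bibitem{ClS} K.\,L.~Clarkson, P.\,W.~Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4 (1989), 387--421.
\bibitem{CS} M.~Cule, R.~Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron. J. Stat. 4 (2010), 254--270.
\bibitem{El} G.~Elekes. A geometric inequality and the complexity of computing volume. Discrete Comput. Geom. 1 (1986), 289--292.
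\bibitem{Ell} Ellipsoids maximize the probability of convex position. Preprint, arXiv:2612.50847.
\bibitem{GT} A.\,N.~Gorban, I.\,Y.~Tyukin. Stochastic separation theorems. Neural Networks 94 (2017), 255--259.
\bibitem{GGT} B.~Grechuk, A.\,N.~Gorban, I.\,Y.~Tyukin. General stochastic separation theorems with optimal bounds. arXiv:2010.05241.
\bibitem{Gr} H.~Groemer. On the mean value of the volume of a random polytope in a convex set. Arch. Math. 25 (1974), 86--90.
\bibitem{HL} P.~Hall, K.-C.~Li. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist. 21 (1993), 867--889.
\bibitem{HLO} S.~Hayakawa, T.~Lyons, H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.
\bibitem{K06} B.~Klartag. On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. 16 (2006), 1274--1290.
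\bibitem{K23} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica (2023), Paper No.~4.
\bibitem{KL} B.~Klartag, J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal. 35 (2025).
\bibitem{OA} OpenAI. A sharp entropy bound and the simplex inequality for isotropic constants. Preprint, October 2026, github.com/openai/math.
\bibitem{Pa} M.~Pafis. Cram\'er transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.
\bibitem{Sch} R.~Schneider. Convex Bodies: The Brunn--Minkowski Theory. 2nd ed., Cambridge University Press, 2014.
\bibitem{SW} R.~Schneider, W.~Weil. Stochastic and Integral Geometry. Springer, 2008.
\bibitem{S} S.\,V.~Sidorov. On the $1$-convexity of random points in the $d$-dimensional spherical layer. arXiv:1806.04732.
\end{thebibliography}

\end{document}
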